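\documentclass[11pt,a4paper]{article}

\usepackage[left=1.1in, right=1.1in, top=1.0in, bottom=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{mydef}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lin}{lin}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\zbar}{\overline{z}}
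\newcommand{\pbar}{\overline{p}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\Bhat}{\widehat{B}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Metric Subregularity and Linear Convergence of\\ Proximal Splitting in Polyhedral CAT(0) Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a complete, locally finite CAT(0) Euclidean complex, such as the space of phylogenetic trees,
consider prox mappings of sums of convex piecewise linear-quadratic functions and distances to
polyhedral convex sets. We prove that every mapping assembled from these by compositions and
averages is linearly metrically subregular on bounded sets as soon as it has a fixed point. The
functions need not have a common minimizer, and the fixed points need not be isolated. This is a
nonlinear counterpart of Robinson's theorem on polyhedral multifunctions, although the graphs of
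the mappings are not polyhedral. It follows that Krasnoselsky-Mann relaxations converge linearly
from every starting point. We also show that if the unrelaxed iteration converges from every
starting point, then it does so linearly. These statements fail in positive curvature, already
for three short arcs on the $2$-sphere.
\end{abstract}

{\small \noindent {\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 49J53, 53C23. Secondary 47J26, 49M27, 90C25.}

\section{Fundamentals of Polyhedral Spaces}\label{s:1}

A {\em Hadamard space} is a complete geodesic space $(G,d)$ in which
\begin{equation}\label{e:cat0}
d(z,(1-t)x\oplus ty)^2\leq (1-t)d(z,x)^2+t\,d(z,y)^2-t(1-t)d(x,y)^2
\end{equation}
for all $x,y,z\in G$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic
$[x,y]$ at distance $t\,d(x,y)$ from $x$. In such a space geodesics are unique, the metric is
jointly convex, fixed point sets of nonexpansive mappings are closed and convex, and
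\begin{equation}\label{e:quad}
d(x,w)^2+d(y,z)^2\leq d(x,z)^2+d(z,w)^2+d(w,y)^2+d(y,x)^2 .
\end{equation}
See \cite{Bacak,BH} for these facts.

\begin{mydef}\label{d:space}
A {\em polyhedral Hadamard space} is a Hadamard space with a locally finite triangulation whose
simplices are isometric to Euclidean simplices. A {\em polytope} in $G$ is the convex hull of
finitely many points of one simplex, and a {\em polyhedron} is a finite union of polytopes. A
nonempty closed convex set is {\em polyhedral} if its intersection with every simplex is a
polytope or empty.
\end{mydef}

After subdivision, every complete, locally finite CAT(0) Euclidean polyhedral complex is such a
space. This includes locally finite CAT(0) cube complexes, locally finite Euclidean buildings and
the tree space of \cite{BHV}. Closed balls are compact and meet only finitely many simplices. A
finite product of polyhedral Hadamard spaces, with metric $(\sum_i\omega_id_i^2)^{1/2}$ and
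$\omega_i>0$, is again one once the products of simplices are triangulated. Its polyhedra are the
finite unions of convex polytopes lying in products of simplices. Finite intersections, products
and coordinate projections of polyhedra are therefore polyhedra.

We identify $x\in G$ with its vector $(x_v)$ of barycentric coordinates, indexed by the vertices
$v$, and write $|\cdot|$ for the standard Euclidean norm of such vectors. The {\em carrier} of
$x$ is the simplex spanned by the vertices with $x_v>0$. For a simplex $F$, the span $\lin F$ of
$F-F$ has an inner product $\ip{\cdot}{\cdot}$ whose norm satisfies $\|x-y\|=d(x,y)$ on $F$.
These inner products agree on common faces. Line segments in $F$ are geodesics, so $F$ is convex.

By {\em Hoffman's bound} \cite{Hoffman} we mean the following. If a finite system of linear
equations and inequalities in $\Rbb^n$ is solvable, then the distance from any point to the
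solution set is at most a constant times the largest residual at that point. The constant does
not depend on the right-hand sides.

\begin{lemma}\label{t:basic}
Let $B$ be a closed ball in a polyhedral Hadamard space $G$.
\begin{enumerate}[(i)]
\item\label{t:basic broken} Every geodesic in $B$ is a broken line, each piece of which is a
segment in a simplex. The number of pieces is bounded in terms of $B$.
\item\label{t:basic bilip} There is an $L\geq1$ such that $L^{-1}d(x,y)\leq|x-y|\leq L\,d(x,y)$
on $B$.
\item\label{t:basic hoffman} If the polyhedra $A_1,\dots,A_n$ have a common point, then there is
a constant $c$ such that $d(x,\bigcap_iA_i)\leq c\sum_id(x,A_i)$ on $B$.
\item\label{t:basic translate} Let $u\in\lin F$ for some simplex $F$. Suppose that $z_v>|u_v|$
for all $z\in[x,y]$ and all $v$ with $u_v\neq0$. Then, for every $z\in[x,y]$, the vector $z+u$ is
a point of $G$ with the same carrier as $z$, and $d(x+u,y+u)\leq d(x,y)$.
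\end{enumerate}
\end{lemma}
\begin{proof}
\eqref{t:basic broken}. Only finitely many simplices meet $B$, and a geodesic meets each of them
in a closed interval. Break it at the endpoints of these intervals.

\eqref{t:basic bilip}. The upper bound follows from \eqref{t:basic broken}. For the lower bound,
only finitely many coordinates occur, so we may use the $\ell^1$ norm. If the carriers of $x$ and
$y$ are disjoint, then $|x-y|_1=2$, while $d$ is bounded on $B$. Otherwise normalize
$(\min\{x_v,y_v\})_v$ to have sum one. The resulting point lies in both carriers and is within
$\ell^1$ distance $|x-y|_1$ of both $x$ and $y$.

\eqref{t:basic hoffman}. Choose in each $A_i$ a constituent polytope nearest to $x$; there are
finitely many possible choices. If the chosen polytopes have a common point, use Hoffman's bound
and \eqref{t:basic bilip}. If not, the sum of the distances to them has a positive lower bound.

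\eqref{t:basic translate}. The vector $z+u$ has coordinate sum one, is nonnegative, and has the
same support as $z$. Each piece of the broken line $[x,y]$ is thus translated within its own
simplex and keeps its length.
\end{proof}

For a proper, convex and lower semicontinuous (lsc) function $f\colon G\to\Rbb\cup\{+\infty\}$
and $\lambda>0$, put
\[
\prox_{f,\lambda}(x)\coloneqq\argmin_{z\in G}\ f(z)+\tfrac{1}{2\lambda}d(z,x)^2 .
\]
For the indicator function $f=\iota_C$ this is the projector $P_C$. The {\em average} of
mappings $T_1,\dots,T_n$ with weights $\omega_i>0$, $\sum_i\omega_i=1$, is
\[
b_\omega(T_1,\dots,T_n)(x)\coloneqq\argmin_{z\in G}\ \sum_i\omega_i\,d(z,T_ix)^2 .
\]
The Krasnoselsky-Mann relaxation $\beta T\oplus(1-\beta)\Id$ is the average of $T$ and $\Id$ with
weights $\beta$ and $1-\beta$.

\begin{mydef}\label{d:fp}
A proper convex lsc function $f$ on $G$ is {\em firmly polyhedral} if the following holds for
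every simplex $F$ that meets its domain and every affine function $\ell$ on $F$. The set
$M\coloneqq\argmin_F(f-\ell)$ is a polytope, and there is a $c>0$ such that
\begin{equation}\label{e:fp}
f(z)-\ell(z)\geq\min_F(f-\ell)+c\,d(z,M)^2\quad\forall z\in F .
\end{equation}
A {\em splitting mapping} is a mapping obtained from prox mappings of firmly polyhedral functions,
with arbitrary parameters $\lambda$, by finitely many compositions and averages.
\end{mydef}

The identity is the prox mapping of $f=0$. Proposition \ref{t:examples} shows that the firmly
polyhedral functions include indicators of polyhedral convex sets $C$, the functions
$d(\cdot,C)^q$ for $1\leq q\leq2$, convex piecewise linear-quadratic functions, and all proper
sums of these. The two requirements of Definition \ref{d:fp} are taken from the Euclidean theory
of error bounds \cite{Tseng,ZhouSo,DruLew}. The adverb refers to the firm convexity of
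\cite{DruLew}.

Lauster and Luke \cite{LL} proved that proximal splitting in CAT$(\kappa)$ spaces converges
locally linearly under two hypotheses: the functions have a common minimizer, and the iteration
mapping $T$ is linearly metrically subregular, that is,
\begin{equation}\label{e:msr}
d(x,\Fix T)\leq\mu\,d(x,Tx)\quad\forall x\in D .
\end{equation}
They asked what is needed in the {\em inconsistent} case, where the first hypothesis fails. They
also asked for nonlinear analogues of conditions, polyhedrality among them, that make the second
hypothesis automatic. Subregularity is likewise a hypothesis in \cite{BLL} and, for tree space,
in \cite[Section 4.4]{HLS}. The linear rates for alternating projections in \cite{BSS,LLN} require
sets that intersect regularly. In the inconsistent case, compositions of two prox mappings are
asymptotically regular when they have a fixed point \cite{ALN,Banert}. Lytchak and Petrunin
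\cite{LP} showed that this fails for projections onto three segments in a product of two trees.

In $\Rbb^n$, polyhedrality gives \eqref{e:msr} through Robinson's theorem that a multifunction
whose graph is a finite union of polyhedral convex sets is locally upper Lipschitz
\cite{Robinson}. That theorem does not apply here. For instance, attach a ray $\{t\geq0\}$ to the
origin of a Euclidean plane, and let $f=-t$ on the ray and $f=+\infty$ elsewhere. Then
$\prox_{f,1}$ sends a point $x$ of the unit disc to $t=1-\|x\|$, so its graph over the disc is a
circular cone. Our main result is that the conclusion survives nonetheless. For polyhedral
Hadamard spaces it answers both questions.

\begin{thm}[polyhedrality implies subregularity]\label{t:main}
Let $T$ be a splitting mapping on a polyhedral Hadamard space $G$, with $\Fix T\neq\emptyset$.
\begin{enumerate}[(i)]
\item\label{t:main i} The convex set $\Fix T$ is polyhedral, and for every bounded $D\subset G$
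there is a $\mu>0$ such that \eqref{e:msr} holds.
\item\label{t:main ii} For every $\beta\in(0,1)$, the iterates of $\beta T\oplus(1-\beta)\Id$
converge R-linearly to a point of $\Fix T$ from every starting point.
\item\label{t:main iii} If $d(T^kx,T^{k+1}x)\to0$ for all $x\in G$, then the iterates of $T$
itself converge R-linearly to a point of $\Fix T$ from every starting point.
\end{enumerate}
\end{thm}

Section \ref{s:rigid} introduces a substitute for polyhedrality of the graph that is stable under
composition and implies \eqref{e:msr}. Section \ref{s:rates} derives rates from this property.
Section \ref{s:prox} verifies it for prox mappings and completes the proof. Section
\ref{s:methods} treats specific algorithms and the failure in positive curvature.

\section{Polyhedrally Rigid Mappings}\label{s:rigid}

In this section $G,G',G''$ are polyhedral Hadamard spaces. The {\em defect} of a nonexpansive
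mapping $T\colon G\to G'$ is
\[
\delta_T(x,y)\coloneqq d(x,y)^2-d(Tx,Ty)^2\geq0 .
\]
An error bound can only fail along points whose defect with respect to nearby fixed points is
small. Accordingly, we ask the graph to look polyhedral only where the defect is small.

\begin{mydef}\label{d:rigid}
A nonexpansive mapping $T\colon G\to G'$ is {\em polyhedrally rigid} if every convergent sequence
$x_k\to\xbar$ has a subsequence with the following property. There are a polyhedron
$Z\subset G\times G'$ with $(\xbar,T\xbar)\in Z\subset\gph T$, a constant $\Lambda$ and
nonnegative numbers $\eta_k\to0$ such that, along the subsequence,
\begin{equation}\label{e:rigid}
d\big((x_k,Tx_k),Z\big)\leq\Lambda\sqrt{\delta_T(x_k,y)}+\eta_k\,d(x_k,y)
\qquad\forall(y,Ty)\in Z .
\end{equation}
\end{mydef}

It is essential that $Z$ may depend on the sequence. For the circular cone of Section \ref{s:1}
and $x_k\to0$, one takes the generator determined by a limit of the directions $x_k/\|x_k\|$.
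Subsequences will not be relabeled.

\subsection{Compositions}

\begin{proposition}[compositions of polyhedrally rigid mappings]\label{t:composition}
If $T_1\colon G\to G'$ and $T_2\colon G'\to G''$ are polyhedrally rigid, then so is
$T\coloneqq T_2\circ T_1$.
\end{proposition}
\begin{proof}
Let $x_k\to\xbar$. Along a common subsequence, take $Z_1$ for $T_1$ and $(x_k)$, and $Z_2$ for
$T_2$ and $(T_1x_k)$. Let $a_k^1$ and $a_k^2$ be the corresponding left-hand sides of
\eqref{e:rigid}. Let $A$ be the projection of $Z_1$ to $G$, and $A''$ that of $Z_2$ to $G''$. The
polyhedron
\[
W\coloneqq(Z_1\times A'')\cap(A\times Z_2)
\]
contains $(\xbar,T_1\xbar,T\xbar)$, and its projection $Z$ to $G\times G''$ lies in $\gph T$. The
point $(x_k,T_1x_k,Tx_k)$ is within $a_k^1+a_k^2$ of each of the two sets defining $W$. By Lemma
\ref{t:basic}\eqref{t:basic hoffman},
\[
d\big((x_k,Tx_k),Z\big)\leq c\,(a_k^1+a_k^2).
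\]
If $(y,Ty)\in Z$, then $(y,T_1y)\in Z_1$ and $(T_1y,Ty)\in Z_2$. Estimate $a_k^1$ and $a_k^2$
using these two points. Since
\[
\delta_T(x_k,y)=\delta_{T_1}(x_k,y)+\delta_{T_2}(T_1x_k,T_1y)
\quad\text{and}\quad d(T_1x_k,T_1y)\leq d(x_k,y),
\]
we obtain \eqref{e:rigid} for $T$.
\end{proof}

Fixed points play no role in this proof, in contrast with the composition rule for
$\alpha$-firmly nonexpansive mappings in \cite{BLL,LL}. This is what gives access to the
inconsistent case.

\subsection{Averages}

Let $G^n_\omega$ be $G^n$ with the metric $(\sum_i\omega_id(x_i,y_i)^2)^{1/2}$, where
$\omega_i>0$ and $\sum_i\omega_i=1$. Its diagonal $\Delta$ is a polyhedral convex set. The
natural mapping $\Delta\to G$ is an isometry under which polyhedra correspond. With this
identification,
\begin{equation}\label{e:average}
b_\omega(T_1,\dots,T_n)=P_\Delta\circ(T_1,\dots,T_n).
\end{equation}
The projector will be covered by Theorem \ref{t:prox}. The other factor is covered by the next
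lemma.

\begin{lemma}\label{t:tuple}
If $T_1,\dots,T_n\colon G\to G$ are polyhedrally rigid, then so is
$T\coloneqq(T_1,\dots,T_n)\colon G\to G^n_\omega$.
\end{lemma}
\begin{proof}
We have $\delta_T=\sum_i\omega_i\delta_{T_i}$. Given $x_k\to\xbar$, take $Z_i$ for $T_i$ along a
common subsequence and put
\[
Z\coloneqq\{(y,w_1,\dots,w_n)\mid(y,w_i)\in Z_i\ \forall i\}.
\]
Then $(\xbar,T\xbar)\in Z\subset\gph T$. As in the previous proof, Lemma
\ref{t:basic}\eqref{t:basic hoffman} bounds $d((x_k,Tx_k),Z)$ by a multiple of
$\sum_id((x_k,T_ix_k),Z_i)$. This gives \eqref{e:rigid}.
\end{proof}

\subsection{Metric Subregularity}

\begin{lemma}\label{t:key}
Let $T\colon G\to G$ be nonexpansive and let $x_k\to\xbar\in\Fix T$. Suppose that
\eqref{e:rigid} holds for a polyhedron $Z$ with $(\xbar,\xbar)\in Z\subset\gph T$. Then
$S_Z\coloneqq\{y\mid(y,y)\in Z\}$ is a polyhedron in $\Fix T$, and there is a constant $\mu$ such
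that $d(x_k,S_Z)\leq\mu\,d(x_k,Tx_k)$ for all large $k$.
\end{lemma}
\begin{proof}
Let $A$ be a finite union of simplices containing $S_Z$ and all $x_k$. The intersection of $Z$
with the polyhedron $\{(y,y)\mid y\in A\}$ is $\{(y,y)\mid y\in S_Z\}$. Hence $S_Z$ is a
polyhedron, and $\xbar\in S_Z\subset\Fix T$.

Let $y_k\in S_Z$ be nearest to $x_k$, and put $r_k\coloneqq d(x_k,y_k)$ and
$\epsilon_k\coloneqq d(x_k,Tx_k)$. From $r_k-\epsilon_k\leq d(Tx_k,y_k)\leq r_k$ we get
$\delta_T(x_k,y_k)\leq2r_k\epsilon_k$. Lemma \ref{t:basic}\eqref{t:basic hoffman}, applied to the
intersection above, and \eqref{e:rigid} yield
\[
r_k\leq c\Big(d\big((x_k,Tx_k),Z\big)+\epsilon_k\Big)
\leq c\big(\Lambda\sqrt{2r_k\epsilon_k}+\eta_kr_k+\epsilon_k\big)
\leq\big(\tfrac12+c\eta_k\big)r_k+(c^2\Lambda^2+c)\epsilon_k .
\]
Since $\eta_k\to0$, the claim follows.
\end{proof}

\begin{thm}[rigidity implies subregularity]\label{t:msr}
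Let $T\colon G\to G$ be polyhedrally rigid with $S\coloneqq\Fix T\neq\emptyset$. Then $S$ is a
polyhedral convex set, and on every bounded set $D$ inequality \eqref{e:msr} holds for some
$\mu>0$.
\end{thm}
\begin{proof}
If \eqref{e:msr} fails for every $\mu$, there are $x_k\in D$ with $d(x_k,S)>k\,d(x_k,Tx_k)$. A
subsequence converges, and its limit is a fixed point. Along a further subsequence Lemma
\ref{t:key} gives $d(x_k,S)\leq d(x_k,S_Z)\leq\mu\,d(x_k,Tx_k)$, a contradiction.

Next let $F$ be a simplex, and suppose that the compact convex set $S\cap F$ has infinitely many
extreme points. Apply Lemma \ref{t:key} to a suitable convergent sequence of distinct ones. It
shows that infinitely many of them lie in the polyhedron $S_Z\cap F$, hence in a single polytope
contained in $S\cap F$. They are extreme points of that polytope as well, which is impossible.
\end{proof}

\section{Rates of Convergence}\label{s:rates}

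In \cite{BLL,LL}, subregularity is turned into a rate by means of $\alpha$-firm
nonexpansiveness. By the example of \cite{LP}, inconsistent compositions need not have that
property. For polyhedrally rigid mappings a purely qualitative condition can take its place. A
point $x$ is called {\em recurrent} if $T^{n_i}x\to x$ for some $n_i\to\infty$.

\begin{thm}[necessary and sufficient conditions for linear convergence]\label{t:dichotomy}
Let $G$ be a polyhedral Hadamard space, and let $T\colon G\to G$ be polyhedrally rigid with
$S\coloneqq\Fix T\neq\emptyset$. The following are equivalent.
\begin{enumerate}[(a)]
\item\label{t:d a} For every bounded $D\subset G$ there are $c>0$ and $\gamma\in(0,1)$ such that,
for each $x\in D$, some $x^*\in S$ satisfies $d(T^kx,x^*)\leq c\,\gamma^kd(x,S)$ for all $k$.
\item\label{t:d b} The sequence $(T^kx)$ converges for every $x\in G$.
\item\label{t:d c} $d(T^kx,T^{k+1}x)\to0$ for every $x\in G$.
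\item\label{t:d d} Every recurrent point of $T$ is a fixed point.
\end{enumerate}
\end{thm}

The proof magnifies slow orbits to obtain a recurrent orbit of a limiting mapping. It then shows
that a small copy of this orbit is an exact orbit of $T$. We need two lemmas. The first is
classical (compare \cite{Edelstein}).

\begin{lemma}\label{t:recurrent}
Let $U$ be a nonexpansive self-mapping of a compact Hadamard space $B$, and let
$K\coloneqq\bigcap_nU^n(B)$. Then $K$ is compact and convex, all its points are recurrent, and
$U$ maps $K$ isometrically onto itself. If $\inf_jd(U^jx,U^{j+1}x)>0$ for some $x\in B$, then $U$
is not the identity on $K$.
\end{lemma}
\begin{proof}
By the Arzel\`a-Ascoli theorem there are $m_i\to\infty$ with
$n_i\coloneqq m_{i+1}-m_i\to\infty$ such that $U^{m_i}\to V$ and $U^{n_i}\to U_\infty$ uniformly.
Then $U_\infty\circ V=V$. Compactness gives $U_\infty(B)\subset K\subset V(B)$ and $U(K)=K$. Hence
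$K=\Fix U_\infty$, which is convex and consists of recurrent points. For $x,y\in K$ we have
$d(x,y)=\lim_id(U^{n_i}x,U^{n_i}y)\leq d(Ux,Uy)$, so $U$ is isometric on $K$. The last claim
follows from $d(U_\infty x,UU_\infty x)=\lim_id(U^{n_i}x,U^{n_i+1}x)$.
\end{proof}

\begin{lemma}[choice of base points]\label{t:base}
Let $S$ be a polyhedral convex set, and let $(x_k)$ be bounded with
$0<r_k\coloneqq d(x_k,S)\to0$. After passing to a subsequence, there are a polytope
$\Sigma\subset S$ and points $y_k\in\Sigma$ with $d(x_k,y_k)=O(r_k)$ and the following
properties.
\begin{enumerate}[(i)]
\item\label{t:base i} An affine function $g$ on $\Sigma$ either vanishes identically or satisfies
$|g(y_k)|/r_k\to\infty$.
\item\label{t:base ii} Let $Z\subset G\times G$ be a polyhedron, and let
$c_k\coloneqq(y_k,y_k)+r_k\zeta\in G\times G$ for a fixed vector $\zeta$. Suppose that, along a
subsequence, either $d(c_k,Z)=o(r_k)$, or $\zeta=0$ and $d(c_k,Z)=O(r_k)$. Then $c_k\in Z$ along a
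further subsequence.
\end{enumerate}
\end{lemma}
\begin{proof}
The projections of the $x_k$ onto $S$ lie in finitely many polytopes contained in $S$. So there
are polytopes $\Sigma\subset S$ with $\liminf_kd(x_k,\Sigma)/r_k<\infty$. Choose one of least
dimension, pass to a subsequence on which this ratio is bounded, and put
$y_k\coloneqq P_\Sigma x_k$.

\eqref{t:base i}. Suppose that $g$ does not vanish identically and that $g(y_k)=O(r_k)$ along a
subsequence. Then $\Sigma'\coloneqq\Sigma\cap\{g=0\}$ is a nonempty polytope of smaller
dimension. Hoffman's bound gives $d(y_k,\Sigma')=O(r_k)$ along that subsequence, contrary to the
choice of $\Sigma$.

\eqref{t:base ii}. Passing to a subsequence, we may assume that $Z$ is a single polytope. In the
finitely many coordinates involved, it is defined by finitely many affine inequalities $g\geq0$.
For each of them, $g(c_k)=g(y_k,y_k)+r_kb$ with a constant $b$, which is zero if $\zeta=0$. If
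$y\mapsto g(y,y)$ vanishes on $\Sigma$, the hypothesis forces $b\geq0$. Otherwise
$|g(c_k)|/r_k\to\infty$ by \eqref{t:base i}, while $g(c_k)/r_k$ is bounded below by hypothesis.
In both cases $g(c_k)\geq0$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dichotomy}]
The implications
\eqref{t:d a}$\Rightarrow$\eqref{t:d b}$\Rightarrow$\eqref{t:d c}$\Rightarrow$\eqref{t:d d} are
immediate. Assume \eqref{t:d d}. We may take $D$ to be a closed ball about a fixed point, so that
$T(D)\subset D$. Distances to fixed points do not increase along orbits. Hence
$d(T^kx,T^{k'}x)\leq2d(T^kx,S)$ for $k'\geq k$, and \eqref{t:d a} follows once we find an $n$
with $d(T^nx,S)\leq\frac12d(x,S)$ on $D$.

Suppose there is no such $n$. Then there are $x_k\in D$ with $d(T^kx_k,S)>r_k/2$, where
$r_k\coloneqq d(x_k,S)>0$. By Theorem \ref{t:msr},
\begin{equation}\label{e:slow}
d(T^jx_k,T^{j+1}x_k)\geq\frac{r_k}{2\mu}\qquad(0\leq j\leq k).
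\end{equation}
If $r_k\not\to0$, some cluster point $x$ of $(x_k)$ has $\inf_jd(T^jx,T^{j+1}x)>0$, and Lemma
\ref{t:recurrent} contradicts \eqref{t:d d}. So $r_k\to0$. Take $\Sigma$ and $y_k$ from Lemma
\ref{t:base}, with $y_k\to\ybar$. Fix $R$ such that $x_k$ lies in the closed ball $B_k$ of radius
$Rr_k$ about $y_k$.

\medskip\noindent{\em Step 1: magnification.} Put $\Phi_k(\xi)\coloneqq y_k+r_k\xi$. By Lemma
\ref{t:base}\eqref{t:base i}, each barycentric coordinate either vanishes on $\Sigma$ or
satisfies $(y_k)_v/r_k\to\infty$, and only finitely many are of the second kind. The sets
$\Phi_k^{-1}(B_k)$ are uniformly bounded by Lemma \ref{t:basic}\eqref{t:basic bilip}. Therefore,
for large $k$ and $k'$, the mapping $\Phi_{k'}\circ\Phi_k^{-1}$ sends each point of $B_k$ to a
point of $G$ with the same carrier. It multiplies the lengths of broken lines by $r_{k'}/r_k$.
Since balls are convex and $k,k'$ can be interchanged, it is a similarity of $B_k$ onto $B_{k'}$.
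Thus
\[
\Bhat\coloneqq\Phi_k^{-1}(B_k),\qquad\dhat(\xi,\xi')\coloneqq d(\Phi_k\xi,\Phi_k\xi')/r_k
\]
is a compact Hadamard space that does not depend on $k$, for $k$ large.

The mappings $T_k\coloneqq\Phi_k^{-1}\circ T\circ\Phi_k$ are nonexpansive self-mappings of
$\Bhat$ fixing $0$. Along a subsequence, $T_k\to U$ uniformly and $\Phi_k^{-1}x_k\to\xi_0$. By
\eqref{e:slow}, $\dhat(U^j\xi_0,U^{j+1}\xi_0)\geq1/(2\mu)$ for all $j$. Let $K$ be the set given
by Lemma \ref{t:recurrent} for $U$. Then $0\in K$, and $U$ is not the identity on $K$.

\medskip\noindent{\em Step 2: for each $\xi\in K$, we have $T_k\xi=U\xi$ for all large $k$.}
Suppose that $T_k\xi\neq U\xi$ along a subsequence. Apply Definition \ref{d:rigid} to
$a_k\coloneqq\Phi_k\xi\to\ybar$ along this subsequence to obtain $Z$. Since
$d(a_k,Ta_k)\leq2Rr_k$, Lemma \ref{t:key} gives $d(a_k,S_Z)=O(r_k)$. Hence
$d((y_k,y_k),Z)=O(r_k)$, and by Lemma \ref{t:base}\eqref{t:base ii} we may assume that
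$(y_k,y_k)\in Z$. Now $\dhat(T_k\xi,0)\to\dhat(U\xi,0)=\dhat(\xi,0)$, so
$\delta_T(a_k,y_k)=o(r_k^2)$. By \eqref{e:rigid}, the point $(a_k,Ta_k)$ is within $o(r_k)$ of
$Z$, and so is
\[
c_k\coloneqq(y_k,y_k)+r_k(\xi,U\xi).
\]
Lemma \ref{t:base}\eqref{t:base ii} gives $c_k\in Z\subset\gph T$ along a further subsequence.
This says that $T_k\xi=U\xi$, a contradiction.

\medskip\noindent{\em Step 3: for each finite $E\subset K$, we have $T_k=U$ on the convex hull of
$E$ for all large $k$.} By Step 2 it suffices to show that $\{\xi\in K\mid T_k\xi=U\xi\}$ is
convex. If $\xi,\xi'$ belong to this set, then the nonexpansive mappings $T_k$ and $U$ both
preserve the distance between $\xi$ and $\xi'$. Both therefore map $[\xi,\xi']\subset K$
isometrically onto the unique geodesic $[U\xi,U\xi']$, and so they agree on $[\xi,\xi']$.

\medskip\noindent{\em Step 4: an exact recurrent orbit.} Let $K^\circ$ be the set of points of
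$K$ that have a neighborhood in $K$ contained in the convex hull of a finite subset of $K$. This
set is open in $K$ and is preserved by the isometry $U|_K$ and its inverse.

It is also dense in $K$. To see this, identify $\Bhat$ with one of the balls $B_k$, and let $O$
be a nonempty open subset of $K$. Take a point of $O$ whose carrier $F$ has maximal dimension.
The carriers of nearby points contain $F$, so after shrinking $O$ we have $O\subset F$. Then $O$
contains a relative interior point of the Euclidean convex set $K\cap F$. This point has a
neighborhood in $K\cap F$ that is a polytope. Since $O\subset K\cap F$ is open in $K$, the point
belongs to $K^\circ$.

By density we can choose $\xi\in K^\circ$ with $U\xi\neq\xi$. Let $\Omega$ be the closure of
$\{U^j\xi\mid j\geq0\}$, and let $\xi'\in\Omega$. Given $\epsilon>0$, choose $j$ with
$\dhat(U^j\xi,\xi')<\epsilon$ and then, by recurrence, $n>j$ with $\dhat(U^n\xi,\xi)<\epsilon$.
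Then $\dhat(U^{n-j}\xi',\xi)<2\epsilon$. For small $\epsilon$ this gives
$U^{n-j}\xi'\in K^\circ$, and hence $\xi'\in K^\circ$. So the compact set $\Omega$ lies in
$K^\circ$, and therefore in the convex hull of a finite subset of $K$.

By Step 3, $T_k=U$ on $\Omega$ for some $k$. Thus $T^j(\Phi_k\xi)=\Phi_k(U^j\xi)$ for all $j$, and
$\Phi_k\xi$ is a recurrent point of $T$ that is not fixed. This contradicts \eqref{t:d d}.
\end{proof}

\section{Rigidity of Proximal Mappings}\label{s:prox}

Since $\prox_{f,\lambda}=\prox_{\lambda f,1}$, it is enough to consider
$P\coloneqq\prox_{f,1}$. We use the following standard facts, valid for every proper convex lsc
$f$ on a Hadamard space; see \cite[Chapter 2]{Bacak} and \cite[Section 3]{ALL}. The envelope
\[
e_f(x)\coloneqq\min_z\ f(z)+\tfrac12d(x,z)^2
\]
is convex and continuous. Strong convexity of the function being minimized gives
\begin{equation}\label{e:three}
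f(Px)+\tfrac12d(x,Px)^2+\tfrac12d(Px,w)^2\leq f(w)+\tfrac12d(x,w)^2\quad\forall x,w\in G .
\end{equation}
Finally, $P$ is firmly nonexpansive. Together with convexity of the metric this reads
\begin{equation}\label{e:firm}
d(Px,Py)\leq d\big((1-s)x\oplus sPx,\ (1-s)y\oplus sPy\big)\leq d(x,y)\quad\forall s\in[0,1].
\end{equation}

\begin{thm}[prox mappings are polyhedrally rigid]\label{t:prox}
If $f$ is firmly polyhedral on a polyhedral Hadamard space, then $\prox_{f,\lambda}$ is
polyhedrally rigid for every $\lambda>0$.
\end{thm}

The idea is that the equations of a broken line become linear once its velocities are frozen. We
freeze them at their limiting values. On short pieces the resulting error is small because the
velocities converge, and on long pieces it is controlled by the defect. In Step 2, Euclidean
subgradients are read off from the end pieces of a geodesic. This device was used for cube
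complexes by Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite[Theorem 4.5]{GLLN}.

\begin{proof}
Let $x_k\to\xbar$, and put $z_k\coloneqq Px_k$, $\zbar\coloneqq P\xbar$,
$l_k\coloneqq d(x_k,z_k)$ and $l\coloneqq d(\xbar,\zbar)$. Everything below takes place in a
fixed ball, with the constant $L$ of Lemma \ref{t:basic}\eqref{t:basic bilip}.

\medskip\noindent{\em Step 1: limiting velocities.} Let $\gamma_k\colon[0,1]\to G$ be the
constant speed geodesic from $x_k$ to $z_k$. It is a broken line with break times
$0=s_0^k<\dots<s_m^k=1$, vertices $p_j^k\coloneqq\gamma_k(s_j^k)$ and velocities $u_j^k$:
\begin{equation}\label{e:pk}
p_j^k-p_{j-1}^k=(s_j^k-s_{j-1}^k)u_j^k,\qquad\|u_j^k\|=l_k\qquad(1\leq j\leq m).
\end{equation}
Pass to a subsequence on which the following do not depend on $k$: the number $m$, the carrier
$F_j$ of $p_j^k$, and a simplex $Q_j\supset F_{j-1}\cup F_j$ containing the $j$th piece. We may
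also assume that $s_j^k\to\overline{s}_j$, $p_j^k\to\pbar_j$ and $u_j^k\to u_j\in\lin Q_j$. Note
that $\|u_j\|=l$ even if the $j$th piece shrinks to a point.

\medskip\noindent{\em Step 2: first order conditions.} On $F_0\times\dots\times F_m$ define the
smooth function
\[
E_k(q)\coloneqq\sum_{j=1}^m\frac{\|q_j-q_{j-1}\|^2}{2(s_j^k-s_{j-1}^k)} .
\]
By the triangle and Cauchy-Schwarz inequalities, $E_k(q)\geq\frac12d(q_0,q_m)^2$. Equality holds
at the relative interior point $p^k=(p_j^k)_j$, where the derivative of $E_k$ in a direction
$(w_j)_j$ is $\sum_j\ip{u_j^k}{w_j-w_{j-1}}$. Varying one inner vertex and letting $k\to\infty$,
we obtain
\begin{equation}\label{e:snell}
\ip{u_j}{w}=\ip{u_{j+1}}{w}\qquad\forall w\in\lin F_j,\quad 1\leq j<m .
\end{equation}
We claim moreover that, for all $a\in F_0$ and $b\in F_m$,
\begin{align}
\tfrac12d(a,b)^2&\geq\tfrac12l^2-\ip{u_1}{a-\xbar}+\ip{u_m}{b-\zbar},\label{e:sub d}\\
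e_f(a)&\geq e_f(\xbar)-\ip{u_1}{a-\xbar},\label{e:sub e}\\
f(b)&\geq f(\zbar)-\ip{u_m}{b-\zbar}.\label{e:sub f}
\end{align}
Write $E_k(a,b)$ for $E_k$ with endpoints $a,b$ and the inner vertices held at $p_j^k$. If a
smooth function touches a convex function from above at a relative interior point, then its
gradient there is a subgradient of the convex function. Apply this to
$\frac12d(a,b)^2\leq E_k(a,b)$ at $(x_k,z_k)$, and to $e_f(a)\leq f(z_k)+E_k(a,z_k)$ at $x_k$.
This gives \eqref{e:sub d} and \eqref{e:sub e} with $x_k,z_k,l_k,u_j^k$ in place of their limits.
The corresponding version of \eqref{e:sub f} holds because $z_k$ minimizes $f+E_k(x_k,\cdot)$ on
$F_m$. Now let $k\to\infty$, noting that $f(z_k)=e_f(x_k)-\frac12l_k^2\to f(\zbar)$.

\medskip\noindent{\em Step 3: a polytope in the graph.} By \eqref{e:sub f}, the function
$h\coloneqq f+\ip{u_m}{\cdot-\zbar}$ on $F_m$ is minimized at $\zbar$. Since $f$ is firmly
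polyhedral, $M\coloneqq\argmin_{F_m}h$ is a polytope and $h\geq h(\zbar)+c\,d(\cdot,M)^2$ on $F_m$
for some $c>0$. Let $\Pi$ be the polytope of all $(q_j,t_j)_{j=0}^m$ satisfying
\begin{equation}\label{e:Pi}
q_j\in F_j,\qquad q_m\in M,\qquad0=t_0\leq\dots\leq t_m=1,\qquad
q_j-q_{j-1}=(t_j-t_{j-1})u_j .
\end{equation}
It contains $(\pbar_j,\overline{s}_j)_j$. Let $Z\subset F_0\times F_m$ be its image under the
projection to $(q_0,q_m)$, so that $(\xbar,\zbar)\in Z$.

Every element of $\Pi$ satisfies $\sum_j\ip{u_j}{q_j-q_{j-1}}=l^2$. Subtract this identity for
$(\pbar_j)_j$. The inner terms cancel by \eqref{e:snell}, leaving
\begin{equation}\label{e:telescope}
\ip{u_m}{q_m-\zbar}=\ip{u_1}{q_0-\xbar}.
\end{equation}
The broken line through $q_0,\dots,q_m$ has length $l$. Using $h(q_m)=h(\zbar)$,
\eqref{e:telescope} and \eqref{e:sub e}, we find
\[
e_f(q_0)\leq f(q_m)+\tfrac12d(q_0,q_m)^2\leq f(q_m)+\tfrac12l^2
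=e_f(\xbar)-\ip{u_1}{q_0-\xbar}\leq e_f(q_0).
\]
Equality holds throughout. Hence $q_m=Pq_0$ and $d(q_0,q_m)=l$. In particular $Z\subset\gph P$,
and the broken line passing through $q_j$ at time $t_j$ is the constant speed geodesic from $q_0$
to $Pq_0$.

For the rest of the proof fix an arbitrary element of $\Pi$. Let $\sigma$ be its geodesic, from
$y\coloneqq q_0$ to $w\coloneqq q_m=Py$, and put
\[
r\coloneqq d(x_k,y),\qquad r'\coloneqq d(z_k,w),\qquad\delta\coloneqq r^2-r'^2=\delta_P(x_k,y).
\]
No constant below depends on $k$ or on this element.

\medskip\noindent{\em Step 4: the endpoint is close to $M$.} By \eqref{e:sub d} and
\eqref{e:telescope}, the function $b\mapsto\frac12d(y,b)^2-\ip{u_m}{b-w}$ is minimized on $F_m$
at $w$. It is strongly convex by \eqref{e:cat0}, so
\[
\tfrac12l^2+\ip{u_m}{z_k-w}+\tfrac12r'^2\leq\tfrac12d(y,z_k)^2 .
\]
By \eqref{e:three},
\[
f(z_k)-f(w)+\tfrac12l_k^2+\tfrac12r'^2\leq\tfrac12d(x_k,w)^2 .
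\]
By \eqref{e:quad}, the two right-hand sides sum to at most $\frac12(l^2+l_k^2+r^2+r'^2)$. Adding
the inequalities gives $h(z_k)-h(w)\leq\delta/2$. Since $w\in M$,
\begin{equation}\label{e:endpoint}
d(z_k,M)\leq\sqrt{\delta/(2c)} .
\end{equation}

\medskip\noindent{\em Step 5: the velocities can be frozen.} Let $\rho$ be the smallest absolute
value of a nonzero coordinate of the vectors $u_1,\dots,u_m$, or $\rho=1$ if all these vectors
vanish. Put $\epsilon_k\coloneqq\max_j|u_j^k-u_j|\to0$. After discarding finitely many $k$,
\begin{equation}\label{e:nearest}
|u_j^k-u_j|\leq|u_j^k-u_i|\qquad\forall i,j .
\end{equation}
Consider a nondegenerate interval $I\coloneqq[s_{j-1}^k,s_j^k]\cap[t_{i-1},t_i]$, and write
$I=[s-3\tau,s+3\tau]$. On $I$, the geodesic $\gamma_k$ has velocity $u_j^k$ and $\sigma$ has
velocity $u_i$. We claim that
\begin{equation}\label{e:interval}
\tau\,|u_j^k-u_j|\leq L\sqrt\delta+L\epsilon_kr/\rho .
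\end{equation}
This is clear if $\tau\rho\leq Lr$, so assume that $\tau\rho>Lr$.

Each coordinate $\sigma(\cdot)_v$ is nonnegative and affine on $I$, with slope $(u_i)_v$.
Therefore $\sigma(s\pm\tau)_v\geq2\tau|(u_i)_v|$. By \eqref{e:firm},
$d(\sigma(s\pm\tau),\gamma_k(s\pm\tau))\leq r$. Hence every point $z$ of the geodesic
$[\sigma(s\pm\tau),\gamma_k(s\pm\tau)]$ satisfies
\[
z_v\geq2\tau|(u_i)_v|-Lr>\tau|(u_i)_v|\qquad\text{whenever }(u_i)_v\neq0 .
\]
By Lemma \ref{t:basic}\eqref{t:basic translate} we may translate this geodesic by $\mp\tau u_i$.
Its first endpoint becomes $\sigma(s)$. Its second endpoint becomes
\[
b_\pm\coloneqq\gamma_k(s\pm\tau)\mp\tau u_i=\gamma_k(s)\pm\tau(u_j^k-u_i),
\]
and the lemma gives $b_\pm\in Q_j$ and $d(\sigma(s),b_\pm)\leq r$. The point $\gamma_k(s)$ is the
midpoint of $b_-$ and $b_+$ in $Q_j$. So \eqref{e:firm} and \eqref{e:cat0} yield
\[
r'^2\leq d(\sigma(s),\gamma_k(s))^2\leq r^2-\tfrac14d(b_-,b_+)^2 .
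\]
Thus $2\tau|u_j^k-u_i|=|b_+-b_-|\leq2L\sqrt\delta$, and \eqref{e:interval} follows from
\eqref{e:nearest}.

Summing \eqref{e:interval} over $i$ gives
\begin{equation}\label{e:velocity}
(s_j^k-s_{j-1}^k)\,|u_j^k-u_j|\leq6mL\big(\sqrt\delta+\epsilon_kr/\rho\big)\qquad(1\leq j\leq m).
\end{equation}

\medskip\noindent{\em Step 6: conclusion.} By \eqref{e:pk}, \eqref{e:endpoint} and
\eqref{e:velocity}, the point $(p_j^k,s_j^k)_j$ satisfies the fixed, solvable linear system
\eqref{e:Pi} up to residuals bounded by a constant times $\sqrt\delta+\epsilon_kr$. By Hoffman's
bound, its distance to $\Pi$ obeys an estimate of the same form. Projecting to the endpoints, we
obtain a constant $\Lambda$ with
\[
d\big((x_k,Px_k),Z\big)\leq\Lambda\Big(\sqrt{\delta_P(x_k,y)}+\epsilon_k\,d(x_k,y)\Big)
\qquad\forall(y,Py)\in Z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The indicator of a polyhedral convex set is firmly polyhedral, because by Hoffman's bound an
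affine function on a polytope grows linearly away from its minimizers. So Theorem \ref{t:prox}
applies to $P_\Delta$ in \eqref{e:average}. By Theorem \ref{t:prox}, Proposition
\ref{t:composition} and Lemma \ref{t:tuple}, every splitting mapping is polyhedrally rigid. Parts
\eqref{t:main i} and \eqref{t:main iii} now follow from Theorems \ref{t:msr} and
\ref{t:dichotomy}.

For \eqref{t:main ii}, put $T_\beta\coloneqq\beta T\oplus(1-\beta)\Id$ and $S\coloneqq\Fix T$. By
\eqref{e:cat0},
\[
d(T_\beta x,y)^2\leq d(x,y)^2-\beta(1-\beta)d(x,Tx)^2\qquad\forall y\in S .
\]
Let $D$ be a closed ball about a fixed point, and let $\mu\geq1$ satisfy \eqref{e:msr}. Then
$T_\beta(D)\subset D$, and on $D$
\[
d(T_\beta x,S)\leq\gamma\,d(x,S),\qquad\gamma\coloneqq\sqrt{1-\beta(1-\beta)/\mu^2}<1 .
\]
Since distances to fixed points do not increase, $T_\beta^kx$ converges to some $x^*\in S$ with
$d(T_\beta^kx,x^*)\leq2\gamma^kd(x,S)$.
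\end{proof}

It remains to supply firmly polyhedral functions. Call $f$ {\em piecewise linear-quadratic} if
its domain meets each simplex in a finite union of polytopes, on each of which $f$ is a
polynomial of degree at most two. The treatment of sums and of the Euclidean norm in the next
proof follows \cite{Tseng,ZhouSo,DruLew}.

\begin{proposition}[firmly polyhedral functions]\label{t:examples}
On a polyhedral Hadamard space, every proper finite sum of functions of the following kinds is
firmly polyhedral:
\begin{enumerate}[(i)]
\item\label{t:ex i} convex piecewise linear-quadratic functions, including indicators of
polyhedral convex sets;
\item\label{t:ex ii} positive multiples of $d(\cdot,C)^q$, where $C$ is a polyhedral convex set
and $1\leq q\leq2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Such sums are convex and lsc, so the question concerns their restrictions to one simplex $F$. Let
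$\Qcal$ be the class of proper functions $g$ on Euclidean spaces with two properties. First, $g$
is the sum of a finite convex function and the indicator of a polyhedral convex set. Second,
whenever $\ell$ is linear and $M\coloneqq\argmin(g-\ell)$ is nonempty, $M$ is polyhedral, and on
each bounded set $g-\ell-\min(g-\ell)\geq c\dist(\cdot,M)^2$ for some $c>0$.

The class $\Qcal$ contains affine functions, indicators of polytopes and $\|\cdot\|^2$. It also
contains $\|\cdot\|$. Indeed, for $\|u\|<1$ the function $\|z\|-\ip{u}{z}$ grows linearly away
from $0$. For $\|u\|=1$ and $z\neq0$ it equals $\big\|z-\|z\|u\big\|^2/(2\|z\|)$, and its zero
set is the ray through $u$. Clearly $\Qcal$ is closed under positive multiples. We need three
further operations.

{\em (A) If $g_i\in\Qcal$, the $A_i$ are affine and $g\coloneqq\sum_ig_i\circ A_i$ is proper,
then $g\in\Qcal$.} Let $\zbar$ minimize $g-\ell$. Because the domains are polyhedral, the sum and
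chain rules for subdifferentials hold \cite[Theorems 23.8 and 23.9]{Rock}. So, up to a constant,
$\ell=\sum_i\ell_i\circ A_i$ with $A_i\zbar\in M_i\coloneqq\argmin(g_i-\ell_i)$. Then
$M=\bigcap_iA_i^{-1}M_i$, and on bounded sets
$g(z)-\ell(z)-\min(g-\ell)\geq c\sum_i\dist(A_iz,M_i)^2$. Now apply Hoffman's bound.

{\em (B) If $g\in\Qcal$ has bounded domain and $A$ is linear, then
$x\mapsto\min\{g(z)\mid Az=x\}$ is in $\Qcal$.} This function is convex, and its domain is a
polytope. It is Lipschitz there by Hoffman's bound, so it has a finite convex extension. The
second property for $\ell$ follows from that of $g$ for $\ell\circ A$.

{\em (C) If $g_1,\dots,g_n\in\Qcal$ have bounded domains and $g\coloneqq\min_ig_i$ is convex,
then $g\in\Qcal$.} The domain of $g$ and each set $\argmin(g-\ell)$ are convex finite unions of
polytopes, hence polytopes. On a segment in its domain, the convex lsc function $g$ is
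continuous. It is also piecewise Lipschitz there, with a constant independent of the segment. So
$g$ is Lipschitz on its domain. Quadratic growth is inherited from those $g_i$ with
$\min(g_i-\ell)=\min(g-\ell)$. The other functions $g_i-\ell$ exceed this minimum by a positive
constant.

A function of kind \eqref{t:ex i}, restricted to $F$, is a convex minimum of finitely many
functions of the form $\|A\,\cdot\|^2+\text{affine}+\text{indicator of a polytope}$. If it is
proper on $F$, it lies in $\Qcal$ by (A) and (C).

For \eqref{t:ex ii}, let $g$ be the restriction of $d(\cdot,C)$ to $F$. By Lemma
\ref{t:basic}\eqref{t:basic broken}, $g(x)$ is the minimum, over finitely many chains of
simplices $Q_1,\dots,Q_m$, of
\begin{equation}\label{e:chains}
\min\Big\{\sum_{j=1}^m\|q_j-q_{j-1}\|\ \Big|\ q_0=x,\quad q_{j-1},q_j\in Q_j,\quad q_m\in C\Big\}.
\end{equation}
So $g\in\Qcal$ by (A), (B) and (C).

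Now let $\zbar$ minimize $g^q-\ell$ on $F$. Then $(\zbar,g(\zbar))$ minimizes $t^q-\ell(z)$ on
$F\times[0,\infty)$ subject to $g(z)\leq t$. Slater's condition provides a multiplier
$\alpha\geq0$ such that
\[
g(\zbar)\in J\coloneqq\argmin_{t\geq0}(t^q-\alpha t),\qquad
\zbar\in M\coloneqq\argmin_F(\alpha g-\ell).
\]
On bounded intervals $t^q$ is linear or strongly convex. Writing
$g^q-\ell=(g^q-\alpha g)+(\alpha g-\ell)$, we see that the set of minimizers is
$M'\coloneqq\{z\in M\mid g(z)\in J\}$, and that on $F$
\[
g(z)^q-\ell(z)-\min_F(g^q-\ell)\geq c\big(\dist(g(z),J)^2+d(z,M)^2\big).
\]
It suffices to show that $M'$ is a polytope and that $d(z,M')$ is at most a constant times
$\dist(g(z),J)+d(z,M)$. If $\alpha>0$, then $g$ is affine on the polytope $M$. Both claims
follow, the second from Hoffman's bound at $P_Mz$ and the Lipschitz continuity of $g$. If
$\alpha=0$, then $J=\{0\}$ and $M'=M\cap C$. In this case apply Lemma
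\ref{t:basic}\eqref{t:basic hoffman} to $M$ and a polyhedron in $C$ containing $P_C(F)$. Thus
$g^q\in\Qcal$. Sums are covered by (A).
\end{proof}

\begin{remark}[the hypothesis on the functions]\label{r:necessary}
Both requirements of Definition \ref{d:fp} are forced if the conclusion is to hold for all linear
perturbations on simplices. Let $f$ be convex and lsc, let $g\coloneqq f+\iota_F-\ell$ be proper,
and suppose that $T\coloneqq\prox_{g,1}$ satisfies Theorem \ref{t:main}\eqref{t:main i}. Then
$\argmin g=\Fix T$ is a polytope. Moreover, \eqref{e:three} with $w=x$ gives
\begin{equation}\label{e:growth}
g(x)-\min g\geq d(x,Tx)^2\geq\mu^{-2}d(x,\argmin g)^2,
\end{equation}
which is \eqref{e:fp}.
\end{remark}

\begin{remark}[semialgebraic data]
By \eqref{e:chains}, with a variable endpoint in place of $C$, the metric is semialgebraic on
each product of two simplices. Suppose the convex functions are merely semialgebraic on each
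simplex. Then $d(x,Tx)$ and $d(x,\Fix T)$ are continuous semialgebraic functions on each simplex,
with the same zeros. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives
$d(x,\Fix T)\leq\mu\,d(x,Tx)^\theta$ on bounded sets, for some $\theta>0$. This argument does not
give the exponent $\theta=1$ needed for linear convergence.
\end{remark}

\section{Splitting Methods for Inconsistent Problems}\label{s:methods}

We apply Theorem \ref{t:main} to the iterations of \cite{LL} and to averaged prox mappings. As in
linear spaces, when the functions have no common minimizer the fixed points need not minimize
their sum.

\begin{corollary}[linear convergence of proximal algorithms]\label{t:algorithms}
Let $f_1,\dots,f_N$ be firmly polyhedral functions on a polyhedral Hadamard space, let
$P_j\coloneqq\prox_{f_j,\lambda_j}$ and let $\beta\in(0,1)$. Let $T$ be one of the following:
\begin{enumerate}[(i)]
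\item\label{t:alg i} $\beta(P_N\circ\dots\circ P_1)\oplus(1-\beta)\Id$;
\item\label{t:alg ii} $P_2\circ P_1$;
\item\label{t:alg iii} $P_2\circ(\beta P_1\oplus(1-\beta)\Id)$, which is the metric projected
gradient mapping when $f_2=\iota_C$;
\item\label{t:alg iv} $b_\omega(P_1,\dots,P_N)$;
\item\label{t:alg v} $P_N\circ\dots\circ P_1$, where, in this case only, the $f_j$ have a common
minimizer.
\end{enumerate}
If $\Fix T\neq\emptyset$, then $(T^kx)$ converges R-linearly to a fixed point for every $x\in G$,
with constants that are uniform on bounded sets of starting points.
\end{corollary}
\begin{proof}
We may take $\lambda_j=1$. Case \eqref{t:alg i} was shown in the proof of Theorem \ref{t:main}.
In the other cases $T$ is a splitting mapping with bounded orbits, and we check condition
\eqref{t:d c} of Theorem \ref{t:dichotomy}. The descent arguments for this are standard; compare
\cite{Banert}.

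\eqref{t:alg ii}. Put $\Psi\coloneqq f_2+e_{f_1}$. Apply \eqref{e:three} to $f_2$ at the point
$P_1x$ with $w=x$, and add $f_1(P_1x)$ to both sides. This gives
\begin{equation}\label{e:descent}
\Psi(Tx)+\tfrac12d(x,Tx)^2\leq\Psi(x).
\end{equation}
The lsc function $\Psi$ is finite after one step and bounded below on bounded sets. So the steps
are square summable. This argument uses only convexity and lower semicontinuity.

\eqref{t:alg iii}. We have $d(z,y)^2/(1-\beta)+d(y,x)^2/\beta\geq d(z,x)^2$, with equality exactly
at $y=\beta z\oplus(1-\beta)x$. Hence $\beta P_1\oplus(1-\beta)\Id=\prox_{g,1}$ for the
continuous convex function
\[
g(y)\coloneqq\beta\min_z\Big(f_1(z)+\frac{d(z,y)^2}{2(1-\beta)}\Big),
\]
and the argument for \eqref{t:alg ii} applies.

\eqref{t:alg iv}. By strong convexity,
$\sum_j\omega_jd(Tx,P_jx)^2+d(x,Tx)^2\leq\sum_j\omega_jd(x,P_jx)^2$. So \eqref{e:descent} holds
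with $\Psi\coloneqq\sum_j\omega_je_{f_j}$.

\eqref{t:alg v}. For a common minimizer $y$, \eqref{e:three} gives
$d(P_jx,y)^2+d(x,P_jx)^2\leq d(x,y)^2$. Again the steps are square summable.
\end{proof}

\begin{example}[medians and total variation in tree space]
Let $G$ be tree space or any other polyhedral Hadamard space. On $G^n$, the function
$x\mapsto d(x_i,a)$ is the distance to the polyhedral convex set $\{x_i=a\}$. Similarly,
$x\mapsto d(x_i,x_j)$ is $\sqrt2$ times the distance to $\{x_i=x_j\}$. Proposition
\ref{t:examples} therefore covers the median objective and the total variation objective
\[
\sum_jw_j\,d(x,a_j)\quad\text{on }G,\qquad\qquad
\sum_id(x_i,a_i)+\sum_{i<j}w_{ij}\,d(x_i,x_j)\quad\text{on }G^n,
\]
with nonnegative weights and any polyhedral convex constraints. Corollary \ref{t:algorithms}
applies to every way of splitting these sums, in particular to the relaxed constant step version
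of the cyclic method of \cite{BacakMeans}. By \eqref{e:growth}, the objectives themselves grow
quadratically away from their minimizers on bounded sets, whatever the position of the data. For
growth estimates for medians in general Hadamard spaces, see \cite{Schoetz}.
\end{example}

The last two examples mark the limits of Theorem \ref{t:main}. The first is a one-dimensional
relative of the construction in \cite{LP}. It shows that the hypothesis in part
\eqref{t:main iii} cannot be omitted.

\begin{example}[a recurrent orbit]
Let $G$ consist of three unit segments joined at one end, with tips $a_1,a_2,a_3$. Let
$f_j\coloneqq d(\cdot,a_j)$ and $\lambda_j=1$. Start on the third leg at distance $t$ from the
center. The mappings $P_1,P_2,P_3$ move this point in turn to the first, second and third legs,
at distances $1-t$, $t$ and $1-t$ from the center. So $P_3\circ P_2\circ P_1$ acts on the third
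leg as $t\mapsto1-t$. It is subregular, but every point of that leg other than its midpoint has
period two.
\end{example}

\begin{example}[failure in positive curvature]\label{ex:sphere}
On the unit sphere of $\Rbb^3$, write $[x]\coloneqq x/|x|$. Fix a small $a>0$, and put
$s\coloneqq\sin a$ and $c\coloneqq\cos a$. Project the vector $(t,1,0)$ orthogonally onto the
planes with normals $(s,0,c)$, $(0,s,c)$ and $(0,0,1)$, in this order. The successive results are
\[
(tc^2,\ 1,\ -tsc),\qquad\big(tc^2,\ c^2(1+ts^2),\ -sc(1+ts^2)\big),\qquad
\big(tc^2,\ c^2(1+ts^2),\ 0\big).
\]
For $0\leq t\leq a$, the normalizations of the first two vectors trace geodesic arcs $C_1$ and
$C_2$. Let $C_3\coloneqq\{[(t,1,0)]\mid0\leq t\leq a\}$. As $a\to0$, all three arcs shrink to the
point $(0,1,0)$. So they lie in an arbitrarily small convex spherical triangle, which is a CAT(1)
complex with a single maximal cell.

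The nearest point of a great circle is the normalized orthogonal projection onto its plane. Hence
$T\coloneqq P_{C_3}\circ P_{C_2}\circ P_{C_1}$ maps the triangle into $C_3$ and acts there by
\[
t\mapsto\frac{t}{1+s^2t},\qquad\text{so that}\qquad t_k=\frac{t_0}{1+ks^2t_0}.
\]
Every orbit converges to the unique fixed point $t=0$, but for $t_0>0$ the error is of order
$1/k$. On $C_3$ we have $d(x,\Fix T)=\arctan t$ and $d(x,Tx)\leq s^2t^2$. Thus \eqref{e:msr}
fails near the fixed point. The relaxations of $T$ take even shorter steps along $C_3$, so they
do not converge linearly either. After rescaling, the example shows that for every $\kappa>0$
neither polyhedrality nor an isolated fixed point ensures subregularity in CAT$(\kappa)$ spaces,
even when both are present.
\end{example}

\section{Open Problems}

The constant $\mu$ in Theorem \ref{t:main} is obtained by compactness, and we have no bound for
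it. An estimate in terms of the data, in the spirit of the known bounds on Hoffman constants,
would turn Corollary \ref{t:algorithms} into a complexity result. Local finiteness is used
throughout, and we do not know whether the theorem extends to complexes with finitely many shapes
of cells under suitable uniformity of the data. Example \ref{ex:sphere} uses three sets, which
leaves open the case of two disjoint polyhedral convex sets in a CAT(1) spherical complex.
Finally, the analysis of random iterations in \cite{HLS} assumes a form of subregularity in the
Wasserstein metric. It would be useful to know when polyhedrality supplies that as well.

\begin{thebibliography}{99}\small

\bibitem{ALL} D.~Ariza-Ruiz, L.~Leu\c{s}tean and G.~L\'opez-Acedo. Firmly nonexpansive mappings in
classes of geodesic spaces. {\em Trans. Amer. Math. Soc.} 366 (2014).

\bibitem{ALN} D.~Ariza-Ruiz, G.~L\'opez-Acedo and A.~Nicolae. The asymptotic behavior of the
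composition of firmly nonexpansive mappings. {\em J. Optim. Theory Appl.} 167 (2015).

\bibitem{Bacak} M.~Ba\v{c}\'ak. {\em Convex Analysis and Optimization in Hadamard Spaces}.
De Gruyter, 2014.

\bibitem{BacakMeans} M.~Ba\v{c}\'ak. Computing medians and means in Hadamard spaces.
{\em SIAM J. Optim.} 24 (2014).

\bibitem{BSS} M.~Ba\v{c}\'ak, I.~Searston and B.~Sims. Alternating projections in CAT(0) spaces.
{\em J. Math. Anal. Appl.} 385 (2012).

\bibitem{Banert} S.~Banert. Backward-backward splitting in Hadamard spaces.
{\em J. Math. Anal. Appl.} 414 (2014).

\bibitem{BLL} A.~B\"erd\"ellima, F.~Lauster and D.~R. Luke. $\alpha$-firmly nonexpansive operators
on metric spaces. arXiv:2104.11302.

\bibitem{BHV} L.~J. Billera, S.~P. Holmes and K.~Vogtmann. Geometry of the space of phylogenetic
trees. {\em Adv. in Appl. Math.} 27 (2001).

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

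\bibitem{BH} M.~R. Bridson and A.~Haefliger. {\em Metric Spaces of Non-Positive Curvature}.
Springer, 1999.

\bibitem{DruLew} D.~Drusvyatskiy and A.~S. Lewis. Error bounds, quadratic growth, and linear
convergence of proximal methods. {\em Math. Oper. Res.} 43 (2018).

\bibitem{Edelstein} M.~Edelstein. On non-expansive mappings of Banach spaces.
{\em Proc. Cambridge Philos. Soc.} 60 (1964).

\bibitem{GLLN} A.~Goodwin, A.~S. Lewis, G.~L\'opez-Acedo and A.~Nicolae. Convex optimization on
CAT(0) cubical complexes. arXiv:2405.01968.

\bibitem{HLS} N.~Hermer, D.~R. Luke and A.~Sturm. Rates of convergence for chains of expansive
Markov operators. arXiv:2206.05213.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities.
{\em J. Research Nat. Bur. Standards} 49 (1952).

\bibitem{LL} F.~Lauster and D.~R. Luke. Convergence of proximal splitting algorithms in
CAT($\kappa$) spaces and beyond. arXiv:2105.05691.

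\bibitem{LLN} A.~S. Lewis, G.~L\'opez-Acedo and A.~Nicolae. Local linear convergence of
alternating projections in metric spaces with bounded curvature. arXiv:2107.00365.

\bibitem{LP} A.~Lytchak and A.~Petrunin. Cyclic projections in Hadamard spaces. arXiv:2104.09026.

\bibitem{Robinson} S.~M. Robinson. Some continuity properties of polyhedral multifunctions.
{\em Math. Programming Stud.} 14 (1981).

\bibitem{Rock} R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{Schoetz} C.~Sch\"otz. Variance inequalities for transformed Fr\'echet means in Hadamard
spaces. arXiv:2310.13668.

\bibitem{Tseng} P.~Tseng. Approximation accuracy, gradient methods, and error bound for structured
convex optimization. {\em Math. Program.} 125 (2010).

\bibitem{ZhouSo} Z.~Zhou and A.~M.-C. So. A unified approach to error bounds for structured convex
optimization problems. {\em Math. Program.} 165 (2017).

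\end{thebibliography}

\end{document}
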